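# Minimax Optimal Doubly Robust Fusion of Many Small Treatment Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

Fusing treatments that share an outcome function makes policy learning feasible when there are many arms. Zhu et al. (2025) proposed a doubly robust fusion method for $K$ arms, $p$ covariates and $n$ patients, and proved a local oracle property when $Kp=o(n)$. We show that doubly robust fusion does not require either working model to be estimable within an arm. Let $m$ and $N$ be the smallest expected sample sizes of an arm and of a group. Let $H$ be the log-size of the two working models and $\epsilon$ the product of their approximation errors. We construct an estimator that recovers all groups exactly once their squared separation exceeds a constant multiple of
$$
\frac{\log K}{m}+\frac HN+\epsilon^2,
$$
and we prove a matching minimax lower bound. The number of groups is unknown, and different groups may rely on different working models. For linear outcome models and calibration-type propensity models, with balanced arms, a bounded number of balanced groups and a fixed small separation, order $K\log K+p$ patients are necessary and sufficient. The estimator calibrates outcome forecasts on pooled arms and then runs a tournament between partitions. It is not computationally efficient.

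## 1. Introduction

An individualized treatment rule chooses a treatment from a patient's covariates. Such rules are hard to learn when there are many treatments and each has been given to few patients. If the treatments fall into groups with identical outcome functions, one can first recover the groups and then apply a multi-armed policy learner to them (Ma et al., 2022; Zhou et al., 2023).

In observational data, however, different arms treat different populations. Two equivalent treatments then have different fitted coefficients under a misspecified regression. Zhu et al. (2025) address this by calibrating weights within each arm and fitting a weighted linear model with a fusion penalty. Their main result (Theorem 3.12) states that, if either the weights or the linear model are correct, some local minimizer equals the oracle estimator with probability tending to one. It assumes root-$n$ convergence of the weights, $Kp=o(n)$, and group coefficients satisfying, in particular,
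$$
\min_{b\ne b'}\|\beta_b^*-\beta_{b'}^*\|_\infty\gg\frac{\sqrt{pn\log n}}{N_{\min}}+\frac{\sqrt{n\log n}}{K_{\min}}.\tag{1}
$$
Here $N_{\min}$ and $K_{\min}$ are the smallest numbers of patients and of arms in a group. The theorem does not say which local minimizer to use.

The condition $Kp=o(n)$ may look unavoidable. When only the propensity model is correct, the outcome functions are arbitrary and cannot be estimated uniformly. Each arm also has its own $p$ propensity parameters, which the other arms of its group do not share.

We show that neither object has to be estimated. It suffices to find, for each group, an outcome forecast whose error is nearly orthogonal to a few directions under every covariate shift that the propensity model allows. This forecast can be learned from pooled arms. An individual arm then needs only enough patients to choose between forecasts. We obtain three results.

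1. **Exact recovery.** An explicit estimator returns the true groups at squared separation of order $\log K/m+H/N+\epsilon^2$ (Theorem 3.5). Model complexity is divided by the size of a group, and both models may be slightly wrong.
2. **The models of Zhu et al.** For linear outcomes or monotone single-index propensities with unknown links, the rate is $\log K/m+p\log(en/p)/N$ (Theorem 3.8). In balanced designs with fixed separation, $K$ can be of order $n/\log n$ while $p$ is of order $n$.
3. **Optimality.** The first rate is minimax optimal up to a constant. The second is optimal up to the factor $\log(en/p)$ in its second term when $N\asymp n$ (Theorem 3.9).

### 1.1. Related work

**Fusion penalties.** The local oracle property for concave pairwise fusion is due to Ma and Huang (2017), and Ma et al. (2022) applied fusion to treatments. Apart from Zhu et al. (2025), the closest result we know is that of Chen and Mukherjee (2026). They prove exact clustering of semiparametric tasks by a convex fusion estimator with orthogonal losses. They require a consistent pilot estimator in every task and nuisance errors $o(n_j^{-1/4})$ in a task of size $n_j$. They leave the dependence on separation and on growing dimension open. Our setting is more specific, but it includes regimes where no consistent estimation is possible within an arm.

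**Clustering with a correct outcome model.** Kong et al. (2020) and Jain et al. (2023) pool small batches to learn mixtures of linear regressions. Even et al. (2024) determine the separation needed to cluster isotropic Gaussian mixtures. These results do not cover arbitrary outcome functions under confounding.

**Multicalibration.** Multicalibration was introduced by Hébert-Johnson et al. (2018). Kim et al. (2022) showed that one predictor, made unbiased against a class of propensity ratios, can replace reweighting to many target populations. We build on that idea. Kern et al. (2024) relate it to double robustness, and Marcussen et al. (2025) and Dwork and Tankala (2025) use related tools for hypothesis testing. In our problem, the samples that may be pooled are themselves unknown.

**Forecasting and tournaments.** Our first stage is defensive forecasting with exponential supermartingales (Vovk et al., 2005; Vovk, 2007); see Noarov and Roth (2026) for recent second-order guarantees. Our second stage follows the estimation-by-testing principle of Birgé (2006) and Lugosi and Mendelson (2020). We add three ingredients: joint calibration of all small sets of arms, an expansion that handles their unknown pooled propensities, and a tournament whose entropy cost is $O(\log K)$ per disputed arm.

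## 2. Preliminaries

We observe independent copies of $(X,A,Y)$, where $X\sim P$, $A\in\mathcal A=\{1,\dots,K\}$ and $K\ge2$. The data are split into folds of $n$ patients each. We use two folds in general and three in Section 3.3. Define
$$
\pi_a(x)=\mathbb P(A=a\mid X=x),\qquad q_a=\mathbb P(A=a)>0,\qquad r_a=\pi_a/q_a,
$$
and $\mu_a(x)=\mathbb E(Y\mid X=x,A=a)$. Thus $r_a$ is the covariate density of arm $a$ relative to $P$. Under consistency and unconfoundedness, $\mu_a$ is the conditional mean of the potential outcome $Y(a)$.

**Assumption 2.1 (Overlap and noise).** For a known $\kappa\ge2$ and all $a$, we have $\kappa^{-1}\le r_a\le\kappa$ and $|\mu_a|\le1$. For all real $z$,
$$
\mathbb E[\exp\{z(Y-\mu_A(X))\}\mid X,A]\le e^{z^2/2}.
$$

Other known bounds on the means and the noise reduce to these by rescaling. A known main effect can be subtracted from $Y$ first.

**Definition 2.2 (Oracle group structure).** The partition $\mathcal G^*=\{G_1^*,\dots,G_M^*\}$ places $a$ and $a'$ together exactly when $\mu_a=\mu_{a'}$ almost surely. The common function in $G_b^*$ is denoted by $\mu_b^*$.

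For nonempty $S\subseteq\mathcal A$, put $q_S=\sum_{a\in S}q_a$ and $r_S=\sum_{a\in S}q_ar_a/q_S$. Let
$$
m=n\min_a q_a,\qquad N=n\min_b q_{G_b^*},
$$
so that $m\le N\le n$.

The working outcome model is a finite class $\mathcal F$ of functions with values in $[-1,1]$. The working propensity model is generated by a finite class $\mathcal W$ with values in $[\kappa^{-1},\kappa]$. Section 3.3 treats infinite classes. For an error probability $\alpha\in(0,1)$, set
$$
H=\log(2|\mathcal F||\mathcal W|),\qquad L=\log(2K/\alpha).
$$

We measure separation by the part of a contrast that the outcome model can explain:
$$
\Delta^2=\min_{b\ne b'}\ \max_{h\in\mathcal F-\mathcal F}\ \int\{2h(\mu_b^*-\mu_{b'}^*)-h^2\}\,dP,\tag{2}
$$
with $\Delta=\infty$ if $M=1$. If all $\mu_b^*$ lie in $\mathcal F$, then $\Delta$ is their smallest $L^2(P)$ distance. With linear functions in place of $\mathcal F$, it is the smallest distance between their linear projections.

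Throughout, $C,C_0,C_1,\dots$ denote constants that depend only on $\kappa$, and $\operatorname{clip}$ is the projection onto $[-1,1]$.

## 3. Methodology

### 3.1. Outcome-Calibrated Treatment Fusion

Let $s=\lceil H/L\rceil$. A *seed* is a nonempty set of at most $s$ arms, and $\mathcal S$ is the collection of all seeds. The seed $S(G)$ of a nonempty set $G$ consists of its $\min(s,|G|)$ smallest elements. This choice of $s$ gives the seeds of the true groups enough patients while keeping $\log|\mathcal S|\le H+L$.

We construct forecasts $u=(u_S)_{S\in\mathcal S}\in[-1,1]^{\mathcal S}$ for all seeds at once. The residual of seed $S$ is tested against products of a direction and a multiplier.

The list $\mathcal D_S$ of *directions* $g(x,u)$ consists of
$$
u_{S'}-u_S\quad(S'\in\mathcal S),\qquad f(x)-u_S\quad(f\in\mathcal F),\qquad f(x)-f'(x)\quad(f,f'\in\mathcal F).
$$
It has $J=|\mathcal S|+|\mathcal F|+|\mathcal F|^2$ entries, each bounded by 2 in absolute value.

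The *multipliers* are indexed by words $\omega=(\omega_1,\dots,\omega_\ell)\in\mathcal W^\ell$, $\ell\ge1$:
$$
v_\omega=\frac{\omega_1}{\kappa}\prod_{j=2}^{\ell}\frac{1-\omega_j/\kappa}{1-\kappa^{-2}}\in[0,1],\qquad \nu(\omega)=(2|\mathcal W|)^{-\ell}.
$$
The weights $\nu(\omega)$ sum to one.

**Algorithm 1 (Joint calibration).** The input is the first fold $(X_t,A_t,Y_t)_{t\le n}$. Set $\eta=1/(480\kappa^4)$ and $\Omega_0(S,\omega,g)=\nu(\omega)/J$. For $t=1,\dots,n$, do the following.

1. Put $c_t(S,g,x)=\sum_\omega\Omega_{t-1}(S,\omega,g)v_\omega(x)$. For each $x$, let $u_t(x)$ be the solution $u\in[-1,1]^{\mathcal S}$ of
$$
(y-u_S)\sum_{g\in\mathcal D_S}c_t(S,g,x)\,g(x,u)\le0\quad\text{for all }S\in\mathcal S,\ y\in[-1,1].\tag{3}
$$
2. For each $(S,\omega,g)$, put $\psi_t(x)=\eta v_\omega(x)g(x,u_t(x))$ and
$$
Z_t=\mathbb I(A_t\in S)\big[\psi_t(X_t)\{Y_t-u_{t,S}(X_t)\}-5\psi_t(X_t)^2\big].
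$$
Update $\Omega_t=\Omega_{t-1}e^{Z_t}$.

Section A.1 shows that (3) has a unique solution. The function $u_t$ depends only on the first $t-1$ observations. From the forecasts we form a pseudometric on seeds and a loss for each seed:
$$
\hat d(S,S')^2=\frac1n\sum_{t=1}^n\{u_{t,S}(X_t)-u_{t,S'}(X_t)\}^2,\qquad
\mathcal L_S(x,y)=\frac1n\sum_{t=1}^n\{y-u_{t,S}(x)\}^2.
$$
For a partition $\mathcal G$ of $\mathcal A$, let $S_{\mathcal G}(a)$ be the seed of the block containing $a$.

**Algorithm 2 (Tournament fusion).** The inputs are the second fold $(X_i',A_i',Y_i')_{i\le n}$ and a tuning parameter $\lambda>0$.

1. Call a partition *admissible* if the seeds of any two of its blocks satisfy $\hat d>2\lambda$.
2. For admissible $\mathcal G,\mathcal G'$, define the set of *disputed arms*
$$
V(\mathcal G,\mathcal G')=\{a:\hat d(S_{\mathcal G}(a),S_{\mathcal G'}(a))>\lambda\}.
$$
3. Say that $\mathcal G$ *beats* $\mathcal G'$ if
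$$
T(\mathcal G,\mathcal G')=\sum_{i:\,A_i'\in V(\mathcal G,\mathcal G')}\big\{\mathcal L_{S_{\mathcal G'}(A_i')}(X_i',Y_i')-\mathcal L_{S_{\mathcal G}(A_i')}(X_i',Y_i')\big\}>0.
$$
4. Output the admissible partition $\widehat{\mathcal G}$ that beats every other admissible partition. If there is none, output $\{\mathcal A\}$.

Since $T$ is antisymmetric, there is at most one winner.

### 3.2. Double Robustness of Treatment Fusion

**Theory roadmap.** Section 3.2.1 states the model assumption and represents propensity ratios by the multipliers. Section 3.2.2 shows that the forecast of a true seed is calibrated under every arm of its group. Section 3.2.3 deduces exact recovery. All proofs are in Appendix A.

#### 3.2.1. Representation of Propensity Ratios

**Assumption 3.1 (Doubly robust model assumption at level $\epsilon$).** For each group $b$ there are $f_b\in\mathcal F$, $\tau_b\in[0,\kappa]$, and functions $w_b^0$ and $w_a$, $a\in G_b^*$, in the convex hull $\operatorname{conv}\mathcal W$, such that
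$$
\tau_b\,\|\mu_b^*-f_b\|_{L^2(P)}\le\epsilon,\qquad
\int\big(|r_a-w_a/w_b^0|-\tau_b\big)_+\,dP\le\epsilon^2\quad\text{for all }a\in G_b^*.
$$

**Remark 3.2.** The assumption holds with $\epsilon=0$ if each group satisfies one of two conditions.

- Its outcome model is correct: $\mu_b^*\in\mathcal F$. Take $\tau_b=\kappa$ and $w_a=w_b^0$.
- Its propensity model is correct: $r_a=w_a/w_b^0$ for its arms. Take $\tau_b=0$.

The condition that holds may differ between groups and need not be known. In general, $\epsilon$ can be taken to be the largest product, over groups, of the $L^2$ outcome error and the uniform propensity error. The positive part also allows a small $L^1$ error in the propensities.

To transfer a forecast from a seed $S$ to an arm $a$, we need the ratio $r_a/r_S$. Its denominator involves the parameters of every arm in $S$. The next lemma shows that the cost of such a ratio does not grow with $|S|$.

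**Lemma 3.3.** For any $w,\bar w\in\operatorname{conv}\mathcal W$, there is a random word $\omega$ of expected length $\kappa^2$ such that $w/\bar w=\kappa^2\,\mathbb E_\omega v_\omega$ pointwise.

#### 3.2.2. Calibration of the Oracle Seeds

For sequences of functions $g=(g_t)_{t\le n}$ and $h=(h_t)_{t\le n}$, write
$$
\langle g,h\rangle=\frac1n\sum_{t=1}^n\int g_th_t\,dP,\qquad \|g\|^2=\langle g,g\rangle.
$$
A fixed function is treated as a constant sequence. A direction $g$ is identified with the sequence $g_t(x)=g(x,u_t(x))$, and $u_S$ with $(u_{t,S})_{t\le n}$. Let $S_b=S(G_b^*)$ and
$$
\phi^2=\frac Lm+\frac HN+\epsilon^2.
$$

**Theorem 3.4 (Calibration under every arm).** Suppose Assumptions 2.1 and 3.1 hold. With probability at least $1-\alpha/4$,
$$
\langle r\,g,\ \mu_b^*-u_{S_b}\rangle\le\frac{\|g\|^2}{16\kappa}+C_0\phi^2\tag{4}
$$
simultaneously for all $b$, all $g\in\mathcal D_{S_b}$, and all $r\in\{1\}\cup\{r_a:a\in G_b^*\}$.

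The theorem does not claim that $u_{S_b}$ is close to $\mu_b^*$. It says that the error is almost invisible when an arm of group $b$ compares $u_{S_b}$ with another forecast. This includes arms outside the seed.

#### 3.2.3. Oracle Property of $\widehat{\mathcal G}$

**Theorem 3.5 (Exact recovery).** Suppose Assumptions 2.1 and 3.1 hold. There is a constant $C_1$, depending only on $\kappa$, such that
$$
C_1\phi\le\lambda\le\Delta/5\quad\Longrightarrow\quad\mathbb P(\widehat{\mathcal G}=\mathcal G^*)\ge1-\alpha.
$$

**Remark 3.6.** There is no further restriction on $n$, $K$, $M$ or the balance of arms and groups. To choose $\lambda$, it suffices to know either an upper bound on $\phi$ or a lower bound on $\Delta$ that is compatible with the displayed condition. On the event $\widehat{\mathcal G}=\mathcal G^*$, any estimator or policy computed from the fused arms equals its oracle version. This includes the oracle estimator of Zhu et al. (2025) whenever its weights exist.

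### 3.3. Linear and Calibration Working Models

Let $X\in\mathbb R^p$ contain an intercept and have finite second moments, with $p\le n$. Let $X^\top\beta_b^*$ be the $L^2(P)$ projection of $\mu_b^*(X)$ onto the linear functions. Put
$$
\Delta_{\rm lin}^2=\min_{b\ne b'}\mathbb E\big[\{X^\top(\beta_b^*-\beta_{b'}^*)\}^2\big],\qquad
\phi_{\rm lin}^2=\frac Lm+\frac{p\log(en/p)}N.
$$

**Assumption 3.7.** Each group $b$ satisfies at least one of the following.

(i) For all $a\in G_b^*$, $r_a=w_a/w_b^0$, where $w_a$ and $w_b^0$ are convex combinations of functions $x\mapsto\sigma(x^\top\theta)$ with $\theta\in\mathbb R^p$ and $\sigma:\mathbb R\to[\kappa^{-1},\kappa]$ monotone.

(ii) $\mu_b^*(X)=X^\top\beta_b^*$ almost surely.

The links $\sigma$ are unknown and may vary between arms. Condition (i) contains every Cressie–Read calibration model used by Zhu et al. (2025), since the weights in those models are monotone functions of a linear index. It also contains multinomial logistic assignment: take $w_a=r_a/r_1$ and $w_b^0=\sum_{a\in\mathcal A}q_aw_a$, and replace $\kappa$ by $\kappa^2$.

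**Theorem 3.8.** Suppose Assumptions 2.1 and 3.7 hold. Build $\mathcal F$ and $\mathcal W$ from the covariates of a third fold, as in Section A.5. Then, for a constant $C_2$,
$$
C_2\phi_{\rm lin}\le\lambda\le\Delta_{\rm lin}/6\quad\Longrightarrow\quad\mathbb P(\widehat{\mathcal G}=\mathcal G^*)\ge1-2\alpha.
$$

The theorem needs no sparsity, eigenvalue or weight-convergence condition. It allows every arm to have far fewer than $p$ patients. In that case, if the non-intercept covariates have a density, the arm-wise calibration equations almost surely have no solution.

### 3.4. Minimax Optimality

Fix integers $k\ge1$ and $K\ge2k+1$. Consider laws that satisfy Assumption 2.1 with $\kappa=2$, have $q_a=1/K$, and have two groups of at least $k$ arms each. Then $m=n/K$ and $N\ge N_0:=km$. We say that *recovery is impossible* in a family of such laws if every estimator based on $n$ observations differs from $\mathcal G^*$ with probability at least $1/4$ under some member.

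**Theorem 3.9 (Lower bounds).** There is a universal constant $c>0$ with the following properties.

(a) For all integers $F,W\ge4$ and all $\epsilon\in[0,1]$, there are a covariate space and classes with $|\mathcal F|\le F$ and $|\mathcal W|\le W$ for which recovery is impossible among the laws satisfying Assumption 3.1 and
$$
\Delta^2\ge c\min\Big\{1,\ \frac{\log K}m+\frac{\log(FW)}{N_0}+\epsilon^2\Big\}.
$$

(b) For every $p\ge1$, recovery is impossible among the laws with $r_a\equiv1$, linear outcome functions, and
$$
\Delta_{\rm lin}^2\ge c\min\Big\{1,\ \frac{\log K}m+\frac pn\Big\}.
$$

Allowing $2n$ or $3n$ observations changes only $c$. Part (a) therefore matches Theorem 3.5 for fixed $\alpha$ and $\kappa$, in the worst case over working models of the given sizes.

**Remark 3.10 (Sample complexity).** Take balanced arms, $N\asymp n$, and $\Delta_{\rm lin}$ below a small constant. By Theorems 3.8 and 3.9(b),
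$$
n\gtrsim\frac{K\log K+p\log(1/\Delta_{\rm lin})}{\Delta_{\rm lin}^2}\ \text{ is sufficient},\qquad
n\gtrsim\frac{K\log K+p}{\Delta_{\rm lin}^2}\ \text{ is necessary}.
$$
At fixed separation, the sample complexity is of order $K\log K+p$. In comparison, at bounded separation, (1) and $Kp=o(n)$ force $K\gg\sqrt{n\log n}$ and $p=o(\sqrt{n/\log n})$.

**Remark 3.11 (Comparison of conditions).** If the eigenvalues of $\mathbb E XX^\top$ are bounded below and $N_{\min}\asymp N$, the first term of (1) already implies the part of our condition that involves $p$. The remaining part, $\log K/m$, is unavoidable. For fixed $p$, balanced groups and $K\gg n^{2/3}$, the separation condition of Zhu et al. admits gaps smaller than $\sqrt{\log K/m}$. Theorem 3.9 shows that no rule for selecting a local minimizer can recover the groups uniformly at such gaps.

The two sets of regularity conditions are not nested. We assume bounded means, conditionally sub-Gaussian noise, and overlap even when the outcome model is correct.

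## 4. Conclusion

We have determined the minimax separation rate for doubly robust treatment fusion. Each arm needs enough patients to choose among competing forecasts, and the complexity of the working models enters only through the size of the smallest group.

Our estimator searches over all partitions and takes exponential time. We do not know whether a polynomial-time method attains the same rate. We have also not optimized the dependence on $\kappa$. For the specific models of Section 3.3, the best dependence on $p$ when $N\ll n$ remains open.

## A. Proof

We use the elementary inequalities $e^{z-z^2}\le1+z$ for $|z|\le1/2$ and $e^z\le1+z+z^2$ for $|z|\le1$.

### A.1. Algorithm 1 is well defined

We have $Z_t\le2\eta(|Y_t|+1)$ for every word, so each $c_t(S,g,x)$ is finite. It is positive because $v_\omega>0$ for words of length one.

Fix $t$ and $x$. By the form of the directions, the sum in (3) equals $c_S\{\Psi_S(u)-u_S\}$. Here $c_S>0$ is the total coefficient of the first two kinds of directions, and $\Psi_S$ is affine in $u$. The linear coefficients of $\Psi_S$ are nonnegative. Their sum is strictly below one, because the directions $f(x)-u_S$ have positive coefficients.

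By the characterization of projections, (3) is equivalent to $u_S=\operatorname{clip}\Psi_S(u)$ for all $S$. This map is a contraction in the maximum norm, so it has a unique fixed point. The fixed point is measurable in $x$ and in the past data, since it is the limit of the iterates started at zero. ∎

### A.2. Proof of Lemma 3.3

Draw the length with $\mathbb P(\ell=j)=\kappa^{-2}(1-\kappa^{-2})^{j-1}$ for $j\ge1$. Its mean is $\kappa^2$. Independently, draw $\omega_1$ from a distribution on $\mathcal W$ with mean $w$, and draw $\omega_2,\omega_3,\dots$ independently from one with mean $\bar w$. Then
$$
\kappa^2\,\mathbb E_\omega v_\omega=\frac w\kappa\sum_{j\ge1}\Big(1-\frac{\bar w}\kappa\Big)^{j-1}=\frac w{\bar w}.\qquad∎
$$

### A.3. Proof of Theorem 3.4

Since $|\mathcal S|\le K^s$ and $J\le3|\mathcal S||\mathcal F|^2$, we have
$$
\log|\mathcal S|\le H+L,\qquad\log J\le3H+L.\tag{5}
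$$
Fix $b$. Write $S=S_b$ and $\delta_t=\mu_b^*-u_{t,S}$, so that $|\delta_t|\le2$. Either $S=G_b^*$ or $|S|=s$. Hence $nq_S\ge\min(N,sm)\ge m$, and
$$
\frac{H+L}{nq_S}\le\frac HN+\frac{2L}m\le2\phi^2.\tag{6}
$$

**Step 1 (Two supermartingales).** Condition on the past, on $X_t=x$ and on $A_t=a\in S$. Abbreviate $\psi=\psi_t(x)$ and $\delta=\delta_t(x)$, and note that $|\psi|\le2\eta$. Since $\mu_a=\mu_b^*$, Assumption 2.1 gives
$$
\mathbb E\,e^{Z_t}\le\exp(\psi\delta-4.5\psi^2)\le\exp\{\psi\delta-(\psi\delta)^2\}\le1+\psi\delta.
$$
Moreover, (3) with $y=\mu_b^*(x)$ gives
$$
\sum_{\omega,g}\Omega_{t-1}(S,\omega,g)\,\psi\delta=\eta\,\delta\sum_gc_t(S,g,x)\,g(x,u_t(x))\le0.
$$
If $A_t\notin S$, then $Z_t=0$. Thus $\sum_{\omega,g}\Omega_t(S,\omega,g)$ is a nonnegative supermartingale that starts at one.

Under the same conditioning with $a\in S$, we have $|-\psi\delta+5.5\psi^2|\le3|\psi|\le1$, and so
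$$
\mathbb E\,e^{-Z_t}\le\exp(-\psi\delta+5.5\psi^2)\le1-\psi\delta+15\psi^2.
$$
Integrating over $(X_t,A_t)$ yields $\mathbb E(e^{-Z_t}\mid\text{past})\le1-B_t\le e^{-B_t}$, where
$$
B_t=q_S\int r_S\,(\psi_t\delta_t-15\psi_t^2)\,dP.
$$
Therefore $\sum_{\omega,g}J^{-1}\nu(\omega)\exp\{\sum_{t\le n}(B_t-Z_t)\}$ also has expectation at most one.

By Markov's inequality, both sums are at most $8K/\alpha\le e^{2L}$ at time $n$, except with probability $\alpha/(4K)$. We work on this event for the rest of the proof. Bounding each term by its sum and using (5), we get
$$
\sum_{t\le n}B_t\le2\log\frac{Je^{2L}}{\nu(\omega)}\le2\{(\ell+3)H+3L\}
$$
for every $g$ and every word $\omega$, where $\ell$ is its length. Since $r_Sv_\omega^2\le\kappa$, it follows that
$$
\langle r_Sv_\omega g,\delta\rangle\le15\eta\kappa\|g\|^2+\frac{2\{(\ell+3)H+3L\}}{\eta\,nq_S}.\tag{7}
$$

**Step 2 (Pass to ratios).** Average (7) over the random word of Lemma 3.3 and multiply by $\kappa^2$. By (6) and the choice of $\eta$,
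$$
\Big\langle r_S\frac w{\bar w}\,g,\ \delta\Big\rangle\le\frac{\|g\|^2}{32\kappa}+C\phi^2
\quad\text{for all }w,\bar w\in\operatorname{conv}\mathcal W,\ g\in\mathcal D_S.\tag{8}
$$

**Step 3 (Use the outcome model).** Let $d_b=\|f_b-\mu_b^*\|$. Apply (8) with $w=\bar w$ and $g=f_b-u_S=\delta+(f_b-\mu_b^*)$. The left side is at least
$$
\kappa^{-1}\|\delta\|^2-\kappa d_b\|\delta\|\ge\frac{\|\delta\|^2}{2\kappa}-\frac{\kappa^3d_b^2}2.
$$
The right side is at most $(\|\delta\|^2+d_b^2)/(16\kappa)+C\phi^2$. Hence $\|\delta\|^2\le C(d_b^2+\phi^2)$. Since $\tau_bd_b\le\epsilon$ and $\tau_b\le\kappa$,
$$
\tau_b^2\|\delta\|^2\le C\phi^2.\tag{9}
$$

**Step 4 (Use the propensity model).** Let $\bar w=\sum_{a\in S}q_aw_a/q_S\in\operatorname{conv}\mathcal W$. Take $w=w_a$ if $r=r_a$, and $w=w_b^0$ if $r=1$. Then
$$
r-r_S\frac w{\bar w}=\Big(r-\frac w{w_b^0}\Big)+\frac w{\bar w}\sum_{a'\in S}\frac{q_{a'}}{q_S}\Big(\frac{w_{a'}}{w_b^0}-r_{a'}\Big).
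$$
We have $w/\bar w\le\kappa^2$. By Assumption 3.1, the absolute value of this function is at most $(1+\kappa^2)\tau_b$ plus a nonnegative function with integral at most $(1+\kappa^2)\epsilon^2$. Using $|g_t\delta_t|\le4$, the Cauchy–Schwarz inequality and (9),
$$
\Big|\Big\langle\Big(r-r_S\frac w{\bar w}\Big)g,\delta\Big\rangle\Big|
\le(1+\kappa^2)\big(\tau_b\|g\|\|\delta\|+4\epsilon^2\big)
\le\frac{\|g\|^2}{32\kappa}+C\phi^2.
$$
Adding (8) proves (4) for group $b$. A union bound over the $M\le K$ groups completes the proof. ∎

### A.4. Proof of Theorem 3.5

Take $C_1^2=4800\kappa(C_0+1)$.

**Step 1 (Empirical distances).** Fix $b$ and $S'\in\mathcal S$, and put $g=u_{S'}-u_{S_b}$. The variable $\xi_t=g_t(X_t)^2/4$ lies in $[0,1]$. Its conditional mean given the past is $\bar\xi_t=\int g_t^2\,dP/4$. By convexity,
$$
\mathbb E(e^{\xi_t}\mid\text{past})\le e^{2\bar\xi_t},\qquad\mathbb E(e^{-\xi_t}\mid\text{past})\le e^{-\bar\xi_t/2}.
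$$
So $\frac12\sum_t\bar\xi_t-z\le\sum_t\xi_t\le2\sum_t\bar\xi_t+z$, except with probability $2e^{-z}$. Choose $z=\log(8K|\mathcal S|/\alpha)\le H+3L$. With probability at least $1-\alpha/4$, for all $b$ and $S'$,
$$
\tfrac12\|u_{S'}-u_{S_b}\|^2-12\phi^2\le\hat d(S',S_b)^2\le2\|u_{S'}-u_{S_b}\|^2+12\phi^2.\tag{10}
$$
From now on, condition on a first fold for which (4) and (10) hold. This fixes the admissible partitions and the disputed sets.

**Step 2 (The true partition is admissible).** Let $b\ne b'$. Choose $h\in\mathcal F-\mathcal F$ with $2\langle h,\mu_b^*-\mu_{b'}^*\rangle-\|h\|^2\ge\Delta^2$. Apply (4) with $r=1$, using direction $h$ for group $b$ and direction $-h$ for group $b'$. This gives
$$
\langle h,u_{S_b}-u_{S_{b'}}\rangle\ge\frac{\Delta^2+\|h\|^2}2-\frac{\|h\|^2}{8\kappa}-2C_0\phi^2.
$$
The left side is at most $\|h\|^2/4+\|u_{S_b}-u_{S_{b'}}\|^2$. Hence $\|u_{S_b}-u_{S_{b'}}\|^2\ge\Delta^2/2-2C_0\phi^2$. By (10) and $\Delta\ge5\lambda$,
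$$
\hat d(S_b,S_{b'})^2\ge\Delta^2/4-(C_0+12)\phi^2>4\lambda^2.
$$

**Step 3 (Count the competitors).** Let $\mathcal G$ be admissible and $V=V(\mathcal G^*,\mathcal G)$. Suppose that $a,a'\notin V$ share a block in one of the two partitions. By the triangle inequality, their seeds in the other partition are within distance $2\lambda$. Admissibility then forces them to share a block there as well.

Thus $\mathcal G$ and $\mathcal G^*$ induce the same partition of $\mathcal A\setminus V$. In particular, $V\ne\emptyset$ if $\mathcal G\ne\mathcal G^*$.

There are at most $K^j$ sets $V$ of size $j$. Given $V$, we obtain $\mathcal G$ from the induced partition by inserting the arms of $V$ one at a time. Each insertion joins an existing block or opens a new one, which leaves at most $K$ choices. So at most $K^{2j}$ admissible partitions have $|V|=j$.

**Step 4 (Each disputed arm favors the truth).** Let $a\in V\cap G_b^*$. Put $S'=S_{\mathcal G}(a)$, $g=u_{S'}-u_{S_b}$ and $\delta=\mu_b^*-u_{S_b}$. By (10),
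$$
\|g\|^2\ge(\lambda^2-12\phi^2)/2\ge\lambda^2/4.
$$
The loss difference is
$$
\mathcal L_{S'}(x,y)-\mathcal L_{S_b}(x,y)=\frac1n\sum_t\big[g_t(x)^2-2g_t(x)\{y-u_{t,S_b}(x)\}\big].
$$
Let $\gamma=1/100$, and let $\mathbb E_a$ denote expectation over a new observation from arm $a$. Jensen's inequality over $t$ and Assumption 2.1 give
$$
\mathbb E_a\,e^{-\gamma(\mathcal L_{S'}-\mathcal L_{S_b})}\le\frac1n\sum_t\int r_a\exp\big(-\gamma g_t^2+2\gamma g_t\delta_t+2\gamma^2g_t^2\big)\,dP.
$$
The exponent has absolute value at most $6\gamma|g_t|\le1$. The exponential is therefore at most $1+2\gamma g_t\delta_t-\gamma(1-38\gamma)g_t^2$, and $1-38\gamma\ge1/2$. Using $r_a\ge\kappa^{-1}$ and (4) with $r=r_a$, we obtain
$$
\mathbb E_a\,e^{-\gamma(\mathcal L_{S'}-\mathcal L_{S_b})}
\le1-\gamma\Big(\frac{3\|g\|^2}{8\kappa}-2C_0\phi^2\Big)
\le1-\frac{\lambda^2}{1600\kappa}.\tag{11}
$$

**Step 5 (Union bound).** The observations of the second fold are independent. If $|V|=j$, then Markov's inequality and (11) give
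$$
\mathbb P\{T(\mathcal G^*,\mathcal G)\le0\}\le\Big(1-\frac{q_V\lambda^2}{1600\kappa}\Big)^n\le\exp\Big(-\frac{jm\lambda^2}{1600\kappa}\Big)\le e^{-3jL}.
$$
By Step 3, the probability that $\mathcal G^*$ fails to beat some other admissible partition is at most
$$
\sum_{j\ge1}(K^2e^{-3L})^j\le\sum_{j\ge1}(\alpha/16)^j\le\alpha/8.
$$
The total failure probability is at most $\alpha/4+\alpha/4+\alpha/8<\alpha$. ∎

### A.5. Proof of Theorem 3.8

We use two standard facts.

- The sets $\{(x,z):x^\top\beta\ge z\}$, $\beta\in\mathbb R^p$, have VC dimension at most $p$ (Wenocur and Dudley, 1981). By Sauer's lemma, they have at most $(ej/p)^p$ traces on any $j\ge p$ points.
- Suppose that a suitably measurable class of sets has at most $\Pi'$ traces on any $2n$ points, and that $n\iota\ge8$. The probability that some member of $P$-measure greater than $\iota$ contains none of $n$ independent draws from $P$ is at most $2\Pi'2^{-n\iota/2}$ (Blumer et al., 1989, Appendix A2). The semialgebraic classes below satisfy the measurability requirement.

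**Step 1 (Construct the classes).** Let $d=\lceil n/p\rceil$, and consider the rounded functions
$$
f_\beta(x)=d^{-1}\lfloor d\operatorname{clip}(x^\top\beta)\rfloor.
$$
Choose one representative for each vector of values that these functions take on the third fold. Let $\mathcal F$ consist of the representatives and their negatives.

Likewise, choose one representative for each trace of the halfspaces $\{x^\top\beta\ge0\}$ and $\{x^\top\beta>0\}$ on the third fold. Let $\mathcal W$ consist of the functions
$$
w_E=\kappa^{-1}+(\kappa-\kappa^{-1})\mathbb I_E
$$
for the representatives $E$.

Each value of $f_\beta$ is determined by $2d$ threshold indicators. On any $2n$ points, the rounded functions therefore have at most $(4end/p)^p\le\Pi:=(en/p)^{4p}$ traces. The halfspaces have at most $2(2en/p)^p\le\Pi$ traces. Hence
$$
H\le\log(4\Pi^2)\le10\,p\log(en/p).
$$

The disagreement sets $\{f_\beta\ne f_{\beta'}\}$ and $E\triangle E'$ have at most $2\Pi^2$ traces in total. Put $\iota=3\log(4\Pi^2/\alpha)/n$, so that $24p/n\le\iota\le C\phi_{\rm lin}^2$. By the second fact, with probability at least $1-\alpha$, every rounded function and every halfspace differs from its representative on a set of measure at most $\iota$. Condition on a third fold with this property.

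Rounding changes a function by at most $p/n$. So for every $\beta$ there is $f\in\mathcal F$ with
$$
\int|\operatorname{clip}(x^\top\beta)-f(x)|\,dP\le3\iota.\tag{12}
$$

**Step 2 (Verify Assumption 3.1).** Suppose that group $b$ satisfies (ii). Since $|\mu_b^*|\le1$, (12) gives $f_b\in\mathcal F$ with $\|\mu_b^*-f_b\|^2\le6\iota$. Take $\tau_b=\kappa$ and $w_a=w_b^0$. The assumption then holds for this group whenever $\epsilon^2\ge6\kappa^2\iota$.

Suppose instead that the group satisfies (i). A monotone single-index function $w$ with values in $[\kappa^{-1},\kappa]$ can be written as
$$
w=\int_0^1w_{E_z}\,dz,\qquad E_z=\{w>\kappa^{-1}+z(\kappa-\kappa^{-1})\}.
$$
Because $X$ contains an intercept, each $E_z$ is one of our halfspaces. Replacing each $E_z$ by its representative gives $\tilde w\in\operatorname{conv}\mathcal W$ with $\int|w-\tilde w|\,dP\le\kappa\iota$. The same holds for convex combinations of such functions. Therefore
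$$
\int\Big|\frac{w_a}{w_b^0}-\frac{\tilde w_a}{\tilde w_b^0}\Big|\,dP\le\kappa\cdot\kappa\iota+\kappa^3\cdot\kappa\iota\le2\kappa^4\iota,
$$
and we take $\tau_b=0$.

In both cases, Assumption 3.1 holds with $\epsilon^2=2\kappa^4\iota$. Consequently, $\phi\le C\phi_{\rm lin}$.

**Step 3 (Verify the separation).** For $b\ne b'$, let $\mu=\mu_b^*-\mu_{b'}^*$ and $h(x)=x^\top(\beta_b^*-\beta_{b'}^*)$. Since $h$ is the projection of $\mu$,
$$
\int(2h\mu-h^2)\,dP=\int h^2\,dP\ge\Delta_{\rm lin}^2.
$$
The integrand on the left equals $\mu^2-(\mu-h)^2$. As $|\mu|\le2$, it does not decrease when $h$ is replaced by $2\operatorname{clip}(h/2)$.

By (12), this clipped function is within $6\iota$ in $L^1(P)$ of some $2f=f-(-f)\in\mathcal F-\mathcal F$. The map $z\mapsto2z\mu-z^2$ is 8-Lipschitz on $[-2,2]$. Hence
$$
\Delta^2\ge\Delta_{\rm lin}^2-48\iota\ge36\lambda^2-48\iota\ge25\lambda^2
$$
once $C_2$ is large enough. Theorem 3.5, applied conditionally on the third fold, completes the proof. ∎

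### A.6. Proof of Theorem 3.9

In all constructions $Y\in\{-1,1\}$, so the noise condition follows from Hoeffding's lemma. We use the usual testing bound. Suppose that two mixtures of data laws are supported on disjoint sets of partitions and are within total variation distance $1/2$. Then every estimator errs with probability at least $1/4$ under some component. The largest term in each rate is comparable to the sum, so it suffices to treat the terms separately.

**Step 1 (The term $\log K/m$).** Let $r_a\equiv1$, $\mu_1^*\equiv\zeta$ and $\mu_2^*\equiv0$, where $\zeta>0$ and $\zeta^2=\min\{1,\log K/(2m)\}$. Take $\mathcal F=\{0,\zeta\}$ and $\mathcal W=\{1\}$. Both models are correct, and $\Delta=\Delta_{\rm lin}=\zeta$.

Under $Q_0$, the first group is $\{1,\dots,k\}$. Under $Q_j$, for $j>k$, it also contains arm $j$. The likelihood ratios
$$
\Lambda_j=\prod_{i=1}^n\{1+\zeta Y_i\mathbb I(A_i=j)\}
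$$
satisfy $\mathbb E_0\Lambda_j\Lambda_{j'}=1$ for $j\ne j'$ and $\mathbb E_0\Lambda_j^2=(1+\zeta^2/K)^n\le\sqrt K$. The chi-square divergence of the uniform mixture of the $Q_j$ from $Q_0$ is thus at most $(\sqrt K-1)/(K-k)\le1$. Their total variation distance is at most $1/2$. This gives the first term in both (a) and (b).

**Step 2 (A hidden sign).** We perturb the outcome and the propensity by the same hidden sign, following the approach of Robins et al. (2009); see also Balakrishnan et al. (2023).

Let $X=(R,U_0,U)$ have independent components, with $R\sim\mathrm{Bernoulli}(\rho)$, $U_0$ uniform on $\{0,1\}$, and $U$ uniform on $\{0,1\}^D$. For $\theta\in\{0,1\}^D$, put $\chi_\theta=(-1)^{U_0+\theta^\top U}$. Given $\xi,\zeta\in[0,1/2]$, set
$$
\mu_1^*=R\zeta(\xi+\chi_\theta),\qquad\mu_2^*=0,\qquad r_{k+1}=1-\xi R\chi_\theta,\qquad r_{k+2}=1+\xi R\chi_\theta,
$$
and $r_a=1$ for all other arms. Then $\pi_a=r_a/K$ is a valid propensity with $q_a=1/K$, and Assumption 2.1 holds with $\kappa=2$.

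Arms $1,\dots,k$ belong to group 1, and arms $k+2,\dots,K$ belong to group 2. The two hypotheses differ only in the group of arm $k+1$. Under each of them, draw $\theta$ uniformly.

One observation has density $r_A(X)\{1+Y\mu_A(X)\}$ relative to the product of $P$ and the uniform laws of $A$ and $Y$. Replace $\chi_\theta$ by a fair sign and average over that sign. Under either hypothesis, the result is
$$
1+\mathbb I(A\le k)\,\xi\zeta RY.
$$
In particular, for arm $k+1$ in group 1, the terms $\xi\zeta RY$ and $-\xi\zeta RY$ cancel. Let $Q$ be the law with this density.

Call an observation *informative* if $R=1$ and $A\le k+2$. Only the likelihoods of informative observations depend on $\theta$. If their vectors $U_i$ are linearly independent over $\mathbb F_2$, then the prior makes their signs $\chi_\theta(X_i)$ independent and fair. On this event, both mixture densities equal the density of $Q^n$.

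Under $Q^n$, the number $I$ of informative observations is binomial with mean at most $3\rho N_0$. Their vectors $U_i$ are independent and uniform. Suppose that $\rho N_0\le D/12$. A union bound over nonempty subsets shows that linear dependence has probability at most
$$
2^{-D}\,\mathbb E(2^I-1)\le2^{-D}(e^{3\rho N_0}-1)\le2^{-D}(e^{D/4}-1)\le\tfrac12.
$$
So the two mixtures are within total variation distance $1/2$.

**Step 3 (The remaining terms of (a)).** We apply Step 2 three times.

*Propensity complexity.* Take $\xi=\zeta=1/2$, $D=\lfloor\log_2W\rfloor-1\ge\frac13\log_2W$, and $\rho=\min\{1,D/(12N_0)\}$. Let
$$
\mathcal F=\{0,R/4\},\qquad\mathcal W=\{1\pm R\chi_\theta/2:\theta\in\{0,1\}^D\}.
$$
The constant 1 and every $r_a$ lie in $\operatorname{conv}\mathcal W$, so the propensity model is correct. Here $\Delta^2=\rho/16$.

*Outcome complexity.* Take $\xi=0$, $\zeta=1/2$, $D=\lfloor\log_2F\rfloor-1\ge\frac13\log_2F$, and $\rho=\min\{1,D/(12N_0)\}$. Let
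$$
\mathcal F=\{0\}\cup\{R\chi_\theta/2:\theta\in\{0,1\}^D\},\qquad\mathcal W=\{1\}.
$$
Both models are correct, and $\Delta^2=\rho/4$.

*Misspecification.* For $\epsilon>0$, take $\xi=\zeta=\sqrt\epsilon/2$, $\rho=1$ and $D=\lceil12N_0\rceil$. Let $\mathcal F=\{0,\epsilon/4\}$ and $\mathcal W=\{1\}$. The uniform propensity error is at most $\xi$, and the outcome error is at most $\zeta$. So Assumption 3.1 holds with $\tau_b=\xi$, and $\Delta^2=\epsilon^2/16$.

Together with Step 1, this proves (a).

**Step 4 (The term $p/n$).** For $p\le2$, Step 1 suffices, because $\log K/m\ge1/n$. Otherwise, let $D=p-2\ge p/3$ and $\rho=\min\{1,D/(10n)\}$. We hide a sign between two parallel hyperplanes, in the spirit of Diakonikolas et al. (2017).

Let $R\sim\mathrm{Bernoulli}(\rho)$, $U\sim\mathcal N(0,I_D)$ and a fair sign $\chi$ be independent. For $\theta\in\mathbb R^D$, set
$$
X=\big(1,\ RU,\ R(\chi+\theta^\top U)\big),\qquad r_a\equiv1,\qquad\mu_1^*=R\chi/2,\qquad\mu_2^*=0.
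$$
Both outcome functions are linear in $X$, and $\Delta_{\rm lin}^2=\rho/4$. Use the two partitions of Step 2 and the prior $\theta\sim\mathcal N(0,\varsigma^2I_D)$.

By Markov's inequality, at most $D$ observations have $R=1$, except with probability $1/10$. On this event, condition on all the variables $(R_i,U_i,\chi_i,A_i,Y_i)$, which are independent of $\theta$. The last coordinates of the observations with $R=1$ then have law $\mathcal N(\boldsymbol\chi,\varsigma^2\mathbf U\mathbf U^\top)$, where $\boldsymbol\chi$ and $\mathbf U$ collect their signs and vectors. The matrix $\mathbf U\mathbf U^\top$ is almost surely nonsingular. So the total variation distance between this law and $\mathcal N(0,\varsigma^2\mathbf U\mathbf U^\top)$ tends to zero as $\varsigma\to\infty$.

By dominated convergence, each mixture is within $1/10+o(1)$ of the law obtained by deleting $\chi$ from the last coordinate of $X$. After this deletion, the outcomes are independent fair signs, independent of all covariates and treatments, under both hypotheses. The two mixtures are therefore within total variation distance $1/2$ for large $\varsigma$. This proves (b). ∎
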